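\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\IC}{\mathbb C}
\newcommand{\IN}{\mathbb N}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\ba}{\mathbf a}
\newcommand{\br}{\mathbf r}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Compressed Remote Sensing by One Kaczmarz Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Fannjiang, Yan and Strohmer that $n$ randomly placed sensors recover on the order of $n/(\ln m)^2$ point sources on a grid of $m$ points. The dual certificate comes from one sweep of the damped Kaczmarz iteration, and the only probabilistic inequality used is Markov's. The original constant is kept and the target need not be random.

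The proof covers synthetic aperture imaging, and a change of step size removes one logarithm. The response matrix theorem is proved, with its stated constant, by a separate argument.
\end{abstract}

\maketitle

\section{Introduction}

In remote sensing, the amplitudes $X\in\IC^m$ of targets on a grid are to be found from data $Y=\bA X$ with far fewer than $m$ entries. When only $s\ll m$ amplitudes are nonzero, one looks for $X$ by Basis Pursuit,
\begin{equation}
\min\|X'\|_1\qquad\text{s.t. }\bA X'=Y. \tag{BP}
\end{equation}
We say that BP \emph{recovers} $X$ if $X$ is the unique minimizer. The main theorem of Fannjiang, Yan and Strohmer \cite[Theorem 2]{FYS} says that, with $n$ sensors placed at random in a suitable aperture, BP recovers a random target of sparsity up to a multiple of $n/(\ln m)^2$.

We prove this by correcting a candidate certificate one sensor at a time. Each correction lowers the squared error on the support of $X$ by an amount exactly proportional to its own squared size. This one identity does two jobs. On the support, it makes the error decay geometrically in mean square. Off the support, where each coordinate is a martingale, it bounds the sum of the squared increments deterministically. Markov's inequality then controls both parts.

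Section \ref{sec2} gives the model, the results and their relation to earlier proofs. Section \ref{sec3} contains the whole proof of the main theorem. Section \ref{sec4} treats the two scattering problems of \cite{FYS}, and Appendix \ref{app} removes a logarithm.

\section{Problem formulations and main results}\label{sec2}

The possible target locations $\br_j=(x_j,y_j,z_0)$, $j=1,\dots,m$, form a square grid of mesh size $\ell$. We leave aside the trivial cases and take $m\ge4$, $s\ge1$. The sensors $\ba_k=(\xi_k,\eta_k,0)$, $k=1,\dots,n$, are independent and uniform in $[0,A]^2\times\{0\}$. At wavelength $\lambda=2\pi/\omega$, the paraxial Green function is
\[
G(\br_j,\ba_k)=\frac{e^{i\omega z_0}}{4\pi z_0}
\exp\Big(\frac{i\omega}{2z_0}\big[(x_j-\xi_k)^2+(y_j-\eta_k)^2\big]\Big).
\]
The sensing matrices for source inversion, response matrix (RM) imaging and synthetic aperture (SA) imaging have the entries
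\[
A_{kj}=G(\br_j,\ba_k),\qquad
A^{\rm RM}_{(i,k),j}=G(\br_j,\ba_i)G(\br_j,\ba_k),\qquad
A^{\rm SA}_{kj}=G(\br_j,\ba_k)^2 .
\]
The aperture condition is
\begin{equation}\label{aperture}
\frac1\rho:=\frac{\ell A}{\lambda z_0}\in\IN .
\end{equation}

In \cite{FYS} the target is drawn independently of the sensors, with random support and independent uniform phases. Theorem 2 of that paper states that if \eqref{aperture} holds and
\begin{equation}\label{sparsity}
s<\frac{n}{64\ln\frac{2m}{\delta}\ln\frac m\epsilon},
\end{equation}
then BP recovers the sources with probability at least
\begin{equation}\label{prob}
\Big[1-2\delta-\frac{\rho n(n-1)^{3/2}}{m^{1/2}}\Big]
\big[1-2\epsilon-s^{-p}\big],\qquad
p=\frac{\ln(m/\epsilon)}{288\sqrt e\,\ln s},
\end{equation}
both brackets being understood to be positive. (A further hypothesis there restricts only an auxiliary parameter $K$.) Theorems 7 and 8 of \cite{FYS} make the same assertion for RM imaging, with $n^2$ in place of $n$ in \eqref{sparsity}, and for SA imaging, with $2/\rho\in\IN$ in place of \eqref{aperture}.

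Throughout this paper
\[
0<\gamma\le\tfrac12,\qquad L=\ln(m/\gamma).
\]

\medskip
\noindent{\bf Result A} (Theorem \ref{main}). {\em Assume \eqref{aperture} and $n\ge64sL^2$. Then BP recovers any fixed source vector of sparsity $s$ with probability at least $1-4\gamma^2$.}

\medskip
\noindent{\bf Result B} (Theorems \ref{rm} and \ref{sa}). {\em {\bf (i)} For RM imaging, assume \eqref{aperture} and $n^2\ge64sL^2$. Then BP recovers $s$ scatterers with fixed locations and independent uniform phases with probability at least $1-2\gamma$.

{\bf (ii)} For SA imaging, Result A holds with $2/\rho\in\IN$ in place of \eqref{aperture}.}

\medskip
These results contain the three theorems of \cite{FYS}. Indeed, take $\gamma=\max(\delta,\epsilon)$. The product of the logarithms in \eqref{sparsity} is then at least $L^2$, while \eqref{prob} is at most $1-2\gamma\le1-4\gamma^2$. It remains to average over the target. The accompanying statements in \cite{FYS} on recovering all targets of much smaller sparsity are covered in Remark \ref{uniform}.

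Several routes to results like Result A are known. The proof in \cite{FYS} estimates the coherence and the spectral norm of $\bA$ and then invokes Tropp's theorems on random subdictionaries \cite{T08}. For a fixed target, Cand\`es, Romberg and Tao \cite{CRT} and, for continuous sampling, Rauhut \cite{Rau} need only $n\ge CsL$. They expand a Neumann series and estimate its moments through set partitions. The restricted isometry property gives recovery of all sparse targets at once, but requires a multiscale argument; see \cite{BIK} for a recent one.

The two shortest earlier proofs known to us are the following. For random phases, one analyzes the least squares certificate by a matrix Bernstein inequality, a coherence estimate and a Hoeffding inequality \cite[Chapter 12]{FR}. For fixed phases, Cand\`es and Plan \cite{CP} use the golfing scheme of Gross \cite{Gro}. This takes four estimates, drawn from the scalar, vector and matrix Bernstein inequalities, and a schedule of batches of rows in which unsuccessful batches are discarded. The proof in Section \ref{sec3} needs none of these inequalities, no batches, and no bound on a singular value or on the coherence.

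Its closest relative is the golfing scheme, from which we take the idea of an inexact certificate improved by fresh samples. Our iteration is a damped form of that scheme with one row per step. On the support it is the randomized Kaczmarz method, and Lemma \ref{on} is the computation of Strohmer and Vershynin \cite{SV}. Single-sample operators and approximate certificates also appear in recent work on matrix completion \cite{YCT}, there together with a matrix Chernoff bound, and we claim no priority for treating samples singly. The simplification comes from two points: the Kaczmarz energy identity also controls the coordinates off the support, and $s$ additional starting vectors replace the usual conditioning estimate.

For RM imaging the rows are dependent. H\"ugel, Rauhut and Strohmer \cite{HRS} proved a log-square bound for fixed phases with a constant of about $2.87\cdot10^6$, and a log-cube bound for random phases with the constant $1024$. Their results include stability under noise, which is not considered here.

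\section{Source inversion}\label{sec3}

Define $g_k\in\IC^m$ by $g_k(j)=4\pi z_0\,\overline{G(\br_j,\ba_k)}$. Up to a constant factor, the rows of $\bA$ are the $g_k^*$. If $j\ne l$, then $\br_j-\br_l=\ell(\alpha,\beta,0)$ with integers $\alpha,\beta$ not both zero, and
\begin{equation}\label{phase}
g_k(j)\overline{g_k(l)}
=e^{i\phi_{jl}}\exp\Big(\frac{2\pi i}{\rho}\cdot\frac{\alpha\xi_k+\beta\eta_k}{A}\Big)
\end{equation}
with a nonrandom phase $\phi_{jl}$. Under \eqref{aperture} this variable is uniform on the unit circle. Hence
\begin{equation}\label{iso}
g_1,\dots,g_n\ \text{are independent},\qquad |g_k(j)|=1,\qquad \IE\,g_kg_k^*=\bI .
\end{equation}
Nothing else about the sensors is used in this section.

Let $S$ be the support of $X$, and let $\bP$ be the coordinate projection onto $S$. Put $U_j=X_j/|X_j|$ on $S$ and $U_j=0$ elsewhere. With $e_l$ the standard basis vectors, set
\[
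\cZ=\{U\}\cup\{\sqrt s\,e_l:\ l\in S\}.
\]
Every vector in $\cZ$ is supported in $S$ and has Euclidean norm $\sqrt s$. We use the following variant of the inexact duality criterion of \cite{Gro,CP}.

\begin{proposition}\label{criterion}
Suppose that for each $Z\in\cZ$ there is $W\in Z+\operatorname{span}(g_1,\dots,g_n)$ with
\[
\|\bP W\|_2+\|W-\bP W\|_\infty<1 .
\]
Then BP recovers $X$.
\end{proposition}

\begin{proof}
Let $\bA H=0$ and $\|X+H\|_1\le\|X\|_1$. Since $\|X+H\|_1\ge\|X\|_1+\re U^*H+\|H-\bP H\|_1$, we have
\begin{equation}\label{cone}
\|H-\bP H\|_1\le|U^*H| .
\end{equation}
Thus $M=\max_{Z\in\cZ}|Z^*H|$ bounds both $\|H-\bP H\|_1$ and $\|\bP H\|_2$. Take a maximizing $Z$ and the corresponding $W$. As $g_k^*H=0$ for all $k$,
\[
M=|W^*H|\le\big(\|\bP W\|_2+\|W-\bP W\|_\infty\big)M .
\]
So $M=0$, and $H=0$.
\end{proof}

\begin{theorem}\label{main}
Let the rows $g_k^*$ satisfy \eqref{iso}, as they do under \eqref{aperture}. Let $X$ be a fixed vector of sparsity $s$. If $n\ge64sL^2$, then BP recovers $X$ with probability at least $1-4\gamma^2$.
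\end{theorem}

\begin{proof}
Put $q=32L$. Fix $Z\in\cZ$ and pass once through the sensors:
\begin{equation}\label{sweep}
W_0=Z,\qquad W_k=W_{k-1}-c_kg_k,\qquad c_k=\frac{g_k^*\bP W_{k-1}}{qs}.
\end{equation}
Let $r_k=\|\bP W_k\|_2/\sqrt s$, so that $r_0=1$. Expanding the square and using $\|\bP g_k\|_2^2=s$ gives the energy identity
\begin{equation}\label{energy}
r_k^2=r_{k-1}^2-(2q-1)|c_k|^2 .
\end{equation}
In particular $r_k\le1$. By the Cauchy--Schwarz inequality in \eqref{sweep}, and by summing \eqref{energy},
\begin{equation}\label{budget}
|c_k|\le\frac1q,\qquad\sum_{k=1}^n|c_k|^2\le\frac1q
\end{equation}
for every position of the sensors. From these facts we derive two estimates below.

\begin{lemma}\label{on}
$\IP\big[\|\bP W_n\|_2\ge1/4\big]\le16s\,e^{-3L}$.
\end{lemma}

\begin{lemma}\label{off}
$\IP\big[|W_n(j)|\ge1/\sqrt2\,\big]\le4e^{-2L}$ for each $j\notin S$.
\end{lemma}

Since $1/4+1/\sqrt2<1$, Proposition \ref{criterion} applies unless one of these events occurs for some $Z\in\cZ$. As $se^{-L}\le1/2$, this has probability at most
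\[
4(s+1)(m-s+2)e^{-2L}\le(m+3)^2\frac{\gamma^2}{m^2}\le4\gamma^2 . \qedhere
\]
\end{proof}

Write $\IE_{k-1}$ for the expectation given $g_1,\dots,g_{k-1}$.

\subsection{Proof of Lemma \ref{on}: estimate on the support}
By \eqref{iso}, $\IE_{k-1}|c_k|^2=r_{k-1}^2/(q^2s)$. Hence \eqref{energy} and $q\ge2$ give
\[
\IE\,r_n^2=\Big(1-\frac{2q-1}{q^2s}\Big)^n\le\exp\Big(-\frac{3n}{2qs}\Big)\le e^{-3L}.
\]
Apply Markov's inequality to $\|\bP W_n\|_2^2=sr_n^2$. \qed

\subsection{Proof of Lemma \ref{off}: estimate off the support}
Fix $j\notin S$ and $\zeta\in\{\pm1,\pm i\}$, and put
\[
t_k=-\frac q4\re\big(\zeta c_kg_k(j)\big),\qquad\text{so that}\qquad
\sum_{k=1}^nt_k=\frac q4\re\big(\zeta W_n(j)\big).
\]
By \eqref{budget}, $|t_k|\le1/4$ and $\sum t_k^2\le q/16$. By \eqref{iso}, the vector $\IE_{k-1}[c_kg_k]=\bP W_{k-1}/(qs)$ vanishes at $j$, so $\IE_{k-1}t_k=0$. Therefore $\prod_k(1+t_k)$ is positive and has mean one.

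If $\re(\zeta W_n(j))\ge1/2$, the inequality $1+t\ge e^{t-t^2}$ for $|t|\le1/2$ gives
\[
\prod_{k=1}^n(1+t_k)\ge e^{q/8-q/16}=e^{2L}.
\]
By Markov's inequality this has probability at most $e^{-2L}$. Finally, $|W_n(j)|\ge1/\sqrt2$ forces $\re(\zeta W_n(j))\ge1/2$ for one of the four values of $\zeta$. \qed

\medskip
This completes the proof of the main theorem. The product used in the last step is a familiar device in sequential prediction; see \cite{CMS}.

\section{Inverse Born scattering}\label{sec4}

Let $\circ$ denote the entrywise product. Up to constant factors, the rows of $\bA^{\rm RM}$ are the $(g_i\circ g_k)^*$ and those of $\bA^{\rm SA}$ are the $(g_k\circ g_k)^*$.

\subsection{Response matrix (RM) imaging}

\begin{theorem}\label{rm}
Assume \eqref{aperture}. Let $X$ have fixed moduli and a fixed support $S$ of size $s$. Let its phases be uniform and independent of each other and of the sensors. If $n^2\ge64sL^2$, then BP with the matrix $\bA^{\rm RM}$ recovers $X$ with probability at least $1-2\gamma$.
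\end{theorem}

\begin{remark}
Theorem \ref{main} does not apply, because the rows are dependent. The argument indicated in \cite{FYS} does not reach this bound either. Its coherence estimate $\mu=O(L/n)$, inserted in the condition $\mu^2s\le(8L)^{-1}$, allows only $s=O(n^2/L^3)$.
\end{remark}

We use two standard facts. First, if $u_l$ are independent and uniform on the unit circle, the multinomial theorem gives, for integers $d\ge0$,
\begin{equation}\label{moment}
\IE\Big|\sum_lb_lu_l\Big|^{2d}
=\sum_{|\kappa|=d}\binom d\kappa^2\prod_l|b_l|^{2\kappa_l}\le d!\,\|b\|_2^{2d};
\end{equation}
compare \cite[Chapter 8]{FR}. Consequently the mean $w$ of $N$ such variables satisfies
\begin{equation}\label{expsq}
\IE\exp(\theta N|w|^2)\le(1-\theta)^{-1},\qquad0\le\theta<1 .
\end{equation}
The second fact is the only result that we quote without proof.

\begin{proposition}[{\cite[Lemma 3.4]{T12}}]\label{lieb}
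Independent bounded random Hermitian matrices $\mathbf X_k$ of a common size satisfy
$\IE\tr\exp\big(\sum_k\mathbf X_k\big)\le\tr\exp\big(\sum_k\log\IE e^{\mathbf X_k}\big)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{rm}]
For $H\ne0$, $g_k^*H$ is a real analytic function of $\ba_k$ that is not identically zero, by \eqref{iso}. It therefore vanishes with probability zero. If $n\ge m$, it follows that the $g_k$, and hence the $g_1\circ g_k$, almost surely span $\IC^m$, and we are done. So assume $m>n\ge8\ln(2m)$. This forces $m>32$, and thus $L\ge4$.

Put $\Gamma=n^{-1}\sum_kg_kg_k^*$. The normalized Gram matrix of $\bA^{\rm RM}$ is $\bB=\Gamma\circ\Gamma$. When the submatrix $\bB_{SS}$ is invertible, define the least squares certificate \cite{Fuc} by
\[
V_j=\bB_{jS}\bB_{SS}^{-1}U_S,\qquad j=1,\dots,m .
\]
It equals $U$ on $S$ and is orthogonal to the kernel of $\bA^{\rm RM}$. It suffices to show that $\bB_{SS}$ is invertible and $|V_j|<1$ off $S$. Indeed, \eqref{cone} and $U^*H=(U-V)^*H$ then force $H=\bP H$, and invertibility gives $H=0$.

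Set
\[
\nu_j=\sum_{l\in S\setminus\{j\}}|\Gamma_{jl}|^2,\qquad\nu=\max_{1\le j\le m}\nu_j .
\]
We need two estimates, proved afterwards.

\begin{lemma}\label{cumul}
With probability at least $1-\gamma$,
\begin{equation}\label{nu}
\sqrt\nu\le\sqrt{s/n}+1/4+0.3/\sqrt s .
\end{equation}
\end{lemma}

\begin{lemma}\label{cond}
If $s>16$, then $\bB_{SS}\succeq\frac12\bI$ with probability at least $1-\gamma/2$.
\end{lemma}

Suppose that \eqref{nu} holds, and note that $\sqrt{s/n}\le s^{1/4}/\sqrt{32}$. If $s=1$, then $|V_j|\le\nu<1$ off $S$. For any $s$, if $\nu<1/2$, then $\bB_{SS}$ is diagonally dominant and $|V_j|\le\nu/(1-\nu)<1$ off $S$. This settles the range $2\le s\le16$, because $s^{1/4}/\sqrt{32}+1/4+0.3/\sqrt s$ is convex in $s^{1/4}$ and is below $0.68$ at both endpoints. For $s>16$ we have $\sqrt\nu\le\sqrt{s/n}+1/3$, which settles the case $s/n\le1/9$.

There remains the case $s>16$, $s/n>1/9$, where \eqref{nu} gives $\nu\le4s/n$. Let $E$ be the event that the conclusions of both lemmas hold. It depends only on the sensors. On $E$, for $j\notin S$, we have $V_j=\sum_{l\in S}b_lU_l$, where $b$ depends only on the sensors and
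\[
\|b\|_2^2\le4\sum_{l\in S}|\Gamma_{jl}|^4\le\frac{16s}{n}\max_{l\in S}|\Gamma_{jl}|^2 .
\]
Apply \eqref{moment} to the phases and then, using \eqref{phase}, to each $\Gamma_{jl}$. This yields
\[
\IE\big[|V_j|^{2d}\mathbf 1_E\big]\le d!\Big(\frac{16s}{n}\Big)^d\,\frac{s\,d!}{n^d}\le\frac{s\,(d!)^2}{(2L)^{2d}} .
\]
Since $(d!)^2/(2d)!\le2^{-d}$, we get $\IE[\cosh(2L|V_j|)\mathbf 1_E]\le2s$. So the probability that $E$ holds and $|V_j|\ge1$ for some $j\notin S$ is at most $4s(m-s)e^{-2L}\le\gamma^2\le\gamma/2$. The exceptional probabilities add up to at most $2\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cumul}]
We bound a norm pathwise by a scalar martingale, in the spirit of \cite{RS}. Fix $j$ and let $v_k=\big(g_k(l)\overline{g_k(j)}\big)_{l\in S\setminus\{j\}}$. These vectors are independent, with $\IE v_k=0$, $\IE v_kv_k^*=\bI$ and $\|v_k\|_2^2\le s$. Put
\[
T_k=v_1+\dots+v_k,\qquad f_k=\big(\|T_k\|_2^2+(n-k)s\big)^{1/2},\qquad
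\tau_k=\frac{\re T_{k-1}^*v_k}{f_{k-1}} .
\]
Then $f_k^2\le f_{k-1}^2+2f_{k-1}\tau_k$, so $f_k\le f_{k-1}+\tau_k$ by concavity of the square root. Summing gives
\[
n\sqrt{\nu_j}=f_n\le\sqrt{ns}+\sum_k\tau_k .
\]
Moreover $\IE_{k-1}\tau_k=0$, $\IE_{k-1}\tau_k^2\le1$ and $|\tau_k|\le\sqrt s$. From $e^t\le1+t+0.6t^2$ for $|t|\le1/2$ we obtain $\IE\exp\big(\sum\tau_k/(2\sqrt s)\big)\le e^{0.15n/s}$. Hence, except with probability $e^{-L}$,
\[
\sum_k\tau_k\le2\sqrt s\,L+0.3n/\sqrt s\le n\big(1/4+0.3/\sqrt s\big).
\]
A union bound over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cond}]
Restrict all vectors to $S$, and note that $n\ge128$. As in \cite{HRS}, we split the array and let one part act by diagonal conjugation. Put $N=\lfloor n/2\rfloor$, $N'=n-N$, $t=1/\sqrt s<1/4$ and $\bD_k=\operatorname{diag}(g_k)$. For $J\subset\{1,\dots,n\}$ of size $N$, let
\[
\bF=\frac1N\sum_{i\in J}g_ig_i^*,\qquad\bC_J=\sum_{k\notin J}\bD_k\bF\bD_k^* .
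\]
The average $\bC$ of $\bC_J$ over all such $J$ satisfies
\begin{equation}\label{average}
\bC=\frac{N'}{n(n-1)}\sum_{i\ne k}(g_i\circ g_k)(g_i\circ g_k)^*\preceq1.02\,N'\,\bB_{SS}.
\end{equation}

Fix $J$ and condition on the sensors in $J$. For $k\notin J$, the mean of $\exp(-t\bD_k\bF\bD_k^*)=\bD_ke^{-t\bF}\bD_k^*$ is the diagonal part of $e^{-t\bF}$, by \eqref{iso}. Since $\bF\succeq0$ has unit diagonal,
\[
(e^{-t\bF})_{ll}\le1-t+\frac{t^2}2(\bF^2)_{ll}
\le\exp\Big(-\frac{7t}8+\frac1{2s}\sum_{l'\ne l}|F_{ll'}|^2\Big).
\]
Convexity of $\tr\exp$ and Proposition \ref{lieb} now give
\[
\IE\tr e^{-t\bC}\le\IE\tr e^{-t\bC_J}
\le e^{-7N't/8}\sum_{l\in S}\IE\exp\Big(\frac{N'}{2s}\sum_{l'\ne l}|F_{ll'}|^2\Big)
\le3s\,e^{-7N't/8}.
\]
The last step uses Jensen's inequality over $l'$ and \eqref{expsq} with $\theta=N'/(2N)\le2/3$.

If $\bB_{SS}$ has an eigenvalue below $1/2$, then $\tr e^{-t\bC}\ge e^{-0.51N't}$ by \eqref{average}. As $N't\ge4L$ and $L\ge4$, this has probability at most
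$3s\,e^{-1.46L}\le3\gamma e^{-1.84}<\gamma/2$.
\end{proof}

\subsection{Synthetic aperture (SA) imaging}
Passing from $g_k$ to $g_k\circ g_k$ replaces $1/\rho$ by $2/\rho$ in \eqref{phase}. These vectors therefore satisfy \eqref{iso} when $2/\rho\in\IN$, and Theorem \ref{main} gives the following.

\begin{theorem}\label{sa}
If $2/\rho\in\IN$ and $n\ge64sL^2$, then BP with the matrix $\bA^{\rm SA}$ recovers any fixed vector of sparsity $s$ with probability at least $1-4\gamma^2$.
\end{theorem}

\begin{remark}\label{uniform}
The statements of \cite{FYS} about \emph{all} targets follow in the usual way. Let $m\le\frac\delta2e^{K^2/2}$. By \eqref{expsq} with $\theta=1/2$, the coherence $\mu=\max_{j\ne l}|\Gamma_{jl}|$ of $\bA$ exceeds $\sqrt2K/\sqrt n$ with probability at most $m^2e^{-K^2}\le\delta^2/4$. The same holds for $\bA^{\rm SA}$, and the coherence of $\bA^{\rm RM}$ is $\mu^2$.

For a matrix of coherence $\mu$, both BP and Orthogonal Matching Pursuit (OMP) recover every target with $s<\frac12(1+1/\mu)$ \cite{DE,T04}. For BP, a null vector $H\ne0$ obeys $(1+\mu)|H_j|\le\mu\|H\|_1$, so $\|\bP H\|_1<\frac12\|H\|_1$ and \eqref{cone} fails. For OMP, normalize the columns and consider a residual with coefficients in $S$, the largest of modulus one. Its correlation is at least $1-(s-1)\mu>s\mu$ with some column in $S$, and at most $s\mu$ with each column outside $S$. So every step selects a new index in $S$. This gives the ranges $s<\frac12\big(1+\sqrt n/(\sqrt2K)\big)$ for sources and SA, and $s<\frac12\big(1+n/(2K^2)\big)$ for RM.
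\end{remark}

\section{Conclusions}

The source inversion theorem of \cite{FYS} and its synthetic aperture version follow from the energy identity \eqref{energy} and two applications of Markov's inequality. The aperture condition enters only through \eqref{iso}, and the target may be arbitrary.

The response matrix theorem also holds as stated in \cite{FYS}. Our proof of it does use random phases and one matrix trace inequality. We do not know whether a sweep like \eqref{sweep} can dispense with them while keeping the constant $64$.

\appendix

\section{Removing one logarithm}\label{app}

Reducing the damping as the error decreases gives the sampling order of \cite{CRT,Rau} with an explicit constant.

\begin{theorem}
Theorems \ref{main} and \ref{sa} remain true under the weaker condition $n\ge56sL$.
\end{theorem}

\begin{proof}
Keep $q=32L$, but in step $k$ of \eqref{sweep} replace $q$ by $1+qr$, where $r=r_{k-1}$. If $r=0$ the iteration has stopped. Otherwise \eqref{energy} becomes
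\[
r^2-r_k^2=(1+2qr)|c_k|^2,\qquad\text{whence}\qquad
r-r_k\ge\frac{r^2-r_k^2}{2r}\ge q|c_k|^2 .
\]
Together with $|c_k|\le r/(1+qr)$, this gives \eqref{budget} again. The new step size depends only on earlier sensors, so Lemma \ref{off} holds with the same proof.

For Lemma \ref{on}, put $\Phi_k=r_k^2e^{qr_k}$. The two relations above give $\Phi_k\le\Phi_{k-1}e^{-\chi_k}$, where
\[
\chi_k=\frac{(1+qr)^2|c_k|^2}{r^2}=\frac{|g_k^*\bP W_{k-1}|^2}{s^2r^2}\in[0,1],
\qquad\IE_{k-1}\chi_k=\frac1s .
\]
Since $e^{-\chi}\le1-5\chi/8$ on $[0,1]$,
\[
\IE\,r_n^2\le\IE\,\Phi_n\le\exp\Big(q-\frac{5n}{8s}\Big)\le e^{-3L}.
\]
So Lemma \ref{on} holds as well, and the proof ends as before.
\end{proof}

\end{document}
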